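# THE PRICE OF LOCAL CHANNEL KNOWLEDGE IN PLANAR WIRELESS NETWORKS WITH FADING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much of the ergodic capacity region is lost when each link sets its power from its own gain instead of from all gains in the network. There are $n$ links placed arbitrarily in the plane, each within range of the power mask. The path loss exponent exceeds 2, the SINR threshold is fixed, and fading is i.i.d. with tails that are at least exponential. For a bounded ratio of link lengths, the worst case loss factor is $\Theta(\log\log n)$ under Rayleigh, Rician or Nakagami fading, $\Theta(\log\log\log n)$ under double Rayleigh fading, and $\Theta(\log^* n)$ under log-normal fading. Under strict feasibility, a distributed stochastic dual algorithm attains the upper bound without knowing the fading distribution. If links have no common terminals, that many rounds of announcements make the loss constant. For such links, with Rayleigh fading and no average power constraints, an arbitrary length ratio $\Delta$ gives a loss of $O(\log^*\Delta\,(\log\log n+\log\log\Delta))$.

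## 1. INTRODUCTION

Optimal operating points of fading networks can be learned by stochastic subgradient descent in the dual domain [1, 2]. In every slot this method collects all channel gains and solves a nonconvex power allocation problem. The conclusions of [1] leave open how to dispense with central computation and global channel state information (CSI). Doing so has a cost. A central scheduler can select links whose own gains are large, and also links whose mutual interference happens to be small. A link that sees only its own gain can do only the first. This paper measures the value of the second ability.

Transmitting when the own gain exceeds a threshold is a classical way to exploit fading locally [3, 4]. Dual methods for networks with local CSI are developed in [5], and [6] finds the best local policy when the number of states is finite. Comparisons with global CSI are known for the total throughput of statistically identical links [7]. For general placements, the largest number of simultaneously successful links can be approximated within a constant under random shadowing [8]. Without fading, the same is true with power control [9], and the weighted problem can be approximated within $O(\log^*\Delta)$ [10]. We know of no earlier comparison of local and global CSI that covers the whole ergodic capacity region, power control and arbitrary placements. The whole region matters because dual algorithms give unequal weights to links, and the loss found here arises when links are used at very different frequencies.

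The paper begins with the model and with a slowly growing function $K(n)$ obtained by iterating the quantile function of the fading (Section 2). For links that are in range and have comparable lengths, and fading with at least exponential tails, Theorem 1 states that: (i) Own gain CSI loses at most a factor $O(K(n))$. (ii) This order is exact under a regularity condition that the usual fading models satisfy. (iii) Under the same condition, $K(n)$ rounds of announcements make the loss constant if links have no common terminals. Theorem 2 treats widely different lengths under Rayleigh fading. The proofs start from a bound on what each kind of CSI can achieve (Section 3). This bound leads to a learning algorithm in which the nonconvex problem of [1] becomes one comparison per link (Section 4). We then prove (iii) and (ii) (Section 5), and Theorem 2 (Section 6).

## 2. FADING NETWORKS AND CHANNEL KNOWLEDGE

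Terminals occupy distinct points of the plane. The links $i=1,\dots,n$ are distinct ordered pairs of terminals. Link $i$ has transmitter $s_i$, receiver $r_i$ and length $\ell_i\in[1,\Delta]$. Links may share terminals, as in a multihop network. We call them *disjoint* if they do not.

The gain from terminal $u$ to terminal $v$ is $|u-v|^{-\alpha}$ times a fading coefficient, where $\alpha>2$. All coefficients are distributed as a continuous random variable $F\ge0$ with unit mean. They are independent across slots and across unordered pairs of terminals, so reciprocity is allowed. Write $F_{ji}$ for the coefficient from $s_j$ to $r_i$ and $h_{ji}$ for the corresponding gain.

Given powers $p_j\in[0,p_{\rm mask}]$ and noise power $N>0$, link $i$ *succeeds* if no other transmitting link shares a terminal with it and

$$h_{ii}p_i\ \ge\ \beta\Big(N+\sum_{j\ne i}h_{ji}p_j\Big).\tag{1}$$

A spreading gain, as in [1], is absorbed into $\beta$ and $N$. A fixed finite set of modulation modes changes rates by at most the ratio of the largest to the smallest mode rate. Let $w_i:=\beta N\ell_i^\alpha$. We assume throughout that links are *in range*, meaning that $p_{\rm mask}\ge 2w_i$.

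A policy may depend on the positions and on the distribution of $F$. It may also use common and private randomness independent of the current fading, which includes past channel states. We distinguish three classes.

- In a *global* policy, $p_i$ may depend on all current coefficients.
- In an *incident* policy, $p_i$ may depend on those with an end at $s_i$ or $r_i$.
- In an *own gain* policy, $p_i$ may depend only on $F_{ii}$.

The regions $\mathcal C_{\rm glob}\supseteq\mathcal C_{\rm inc}\supseteq\mathcal C_{\rm own}$ consist of the pairs $(\mathbf c,\bar{\mathbf p})\ge\mathbf 0$ for which some policy of the class gives every link success probability at least $c_i$ and mean power at most $\bar p_i$. The *price* $\rho_{\rm own}$ of a network is the infimum of the numbers $\rho\ge1$ such that

$$(\mathbf c,\bar{\mathbf p})\in\mathcal C_{\rm glob}\ \Longrightarrow\ (\mathbf c/\rho,\bar{\mathbf p})\in\mathcal C_{\rm own}.\tag{2}$$

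The price $\rho_{\rm inc}$ is defined in the same way.

### 2.1. Fading distributions

We assume throughout that, for some $a\ge1$,

$$\Pr(F\ge t)\ge e^{-at},\qquad \Pr(F\le 1/t)\ge e^{-at},\qquad\text{for all }t\ge1.\tag{3}$$

Let $b(L)$ be the largest $t$ with $\Pr(F\ge t)=e^{-L}$. This is the gain a link can demand if it transmits in a fraction $e^{-L}$ of the slots. By (3) and Markov's inequality, $L/a\le b(L)\le e^L$ for $L\ge a$. Define

$$L_0=a,\qquad L_{k+1}=2a\,b(L_k),\qquad K(n):=\min\{k\ge1: L_k\ge\log n\}.\tag{4}$$

Then $L_{k+1}\ge2L_k$. Call the fading *regular* if, for some $a_1\ge1$,

$$b(L)\le a_1\,b(L-L_{k-1})\qquad\text{for all }k\ge1,\ L\ge L_k.\tag{5}$$

The following models satisfy (3) and (5).

| Fading | $b(L)$ | $K(n)$ |
|---|---|---|
| Rayleigh, Rician, Nakagami | $\Theta(L)$ | $\Theta(\log\log n)$ |
| Double Rayleigh | $\Theta(L^2)$ | $\Theta(\log\log\log n)$ |
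| Log-normal | $e^{\Theta(\sqrt L)}$ | $\Theta(\log^* n)$ |

In the first two rows, (5) follows from $L-L_{k-1}\ge L/2$. In the last row it follows from $(\log b)'(L)=O(L^{-1/2})$ and $L_{k-1}=O(\log^2L_k)$. Here $\log^*$ is the number of logarithms needed to reach a value at most 1. Iterated logarithms and $\log^*$ are replaced by 1 when they are smaller.

### 2.2. The price of local knowledge

The letter $C$ and all implied constants depend only on $\alpha$, $\beta$, $a$ and, when regularity is assumed, $a_1$. They do not depend on the positions or the density of the terminals.

**Theorem 1** *Consider networks of $n$ links in range, with fading that satisfies* (3).

(i) **Upper bound.** *Every such network has $\rho_{\rm own}\le C\,K(n)\log(2\Delta)$.*

(ii) **Lower bound.** *If the fading is regular, there is a network of $n$ disjoint links of unit length with*

$$\rho_{\rm own}\ge K(n)/C,\qquad \rho_{\rm inc}\ge\big(K(n)-K(\log n)\big)/C .$$

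(iii) **Announcements.** *Let the fading be regular and the links disjoint. Suppose each slot starts with $K(n)$ rounds, of negligible duration, in which links may announce that they will transmit. For every $(\mathbf c,\bar{\mathbf p})\in\mathcal C_{\rm glob}$, the rates $\mathbf c/(C\log(2\Delta))$ are achievable with mean powers at most $\bar{\mathbf p}$. Each link uses only its incident channels and the earlier announcements.*

For Rayleigh fading and bounded $\Delta$, the worst case values of both $\rho_{\rm own}$ and $\rho_{\rm inc}$ are thus $\Theta(\log\log n)$. Knowing the cross gains does not improve this order. Knowing also who is about to transmit removes the growth with $n$.

When only the mask limits power, the dependence on $\Delta$ is much weaker.

**Theorem 2** *Consider $n$ disjoint links in range under Rayleigh fading. If a global policy achieves rates $\mathbf c$, then an own gain policy that respects the mask achieves $\mathbf c/\rho$, where*

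$$\rho\le C\log^*\Delta\,\big(\log\log n+\log\log\Delta\big).$$

*Its mean powers may exceed those of the global policy.*

The lower bound of Theorem 1 holds even if local policies have unlimited power. Theorem 2 is therefore tight up to the factor $\log^*\Delta$ whenever $\log\Delta$ is at most a fixed power of $\log n$.

## 3. LIMITS OF CHANNEL KNOWLEDGE

Call a set of links a *cluster* if, for some $\ell$, all of them have length at least $\ell$ and either all transmitters or all receivers lie in a disk of radius $A\ell$. The constant $A=A(\alpha)\ge1$ is fixed in Section 6. In the first case $|s_j-r_i|\le(1+2A)\ell_i$, and we put $q_i=p_i$. In the second case $|s_j-r_i|\le(1+2A)\ell_j$, and we put $q_i=p_i\ell_i^{-\alpha}$. In both cases, success of a link $i$ of the cluster implies

$$q_iF_{ii}\ge\gamma\sum_{j\ne i}q_jF_{ji},\qquad \gamma:=\beta(1+2A)^{-\alpha},\tag{6}$$

where the sum is over the transmitting links of the cluster. For a cluster, a policy and $B\ge1$, define

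$$V_B:=\mathbb E\sum_i\frac{\mathbb I(i\text{ succeeds})}{\max(F_{ii},B)}.$$

The next lemma says that knowledge of cross gains is worth no more than raising every own gain to a floor $B$.

**Lemma 1** *Consider a cluster of $m\le n$ links.*

(a) *Every global policy has $V_B\le C(1+(\log m)/B)$ for all $B\ge1$.*

(b) *If the links are disjoint, every own gain policy has $V_1\le C$.*

(c) *If the links are disjoint and $n\ge16$, every incident policy has $V_{\log\log n}\le C$.*

We use Chernoff's bound in the following form. If $Z$ is a sum of independent variables in $[0,\eta]$ and $\mathbb EZ\ge M$, then $\Pr(Z\le M/2)\le e^{-M/(8\eta)}$. Let $\varphi:=\Pr(F\ge1)\ge e^{-a}$.

**Proof of (a).** Let $k_0=\lceil32(1+\log m)/\varphi\rceil$. Consider the event that, between any two disjoint sets of $k_0$ transmitters and $k_0$ receivers of the cluster, at least a fraction $\varphi/2$ of the coefficients are at least 1. It fails with probability at most $m^{2k_0}e^{-\varphi k_0^2/8}\le1/m$, and failure contributes at most 1 to $V_B$. Assume that it holds. By averaging, the same density holds between larger sets.

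Successful links have distinct terminals. Split them into classes $S_u$, $u\ge0$, according to $2^uB\le\max(F_{ii},B)<2^{u+1}B$. Classes with fewer than $2k_0$ links contribute at most $4k_0/B$ in total. For each remaining class let $\hat q_u>0$ be a median of $q_i$ over $S_u$. Let $T=\sum_u\hat q_u|S_u|$, with the sum over these classes.

Fix a remaining class $u$. By (6), each $i\in S_u$ with $q_i\le\hat q_u$ satisfies

$$\sum_jq_jF_{ji}\le(1+1/\gamma)\,\hat q_u2^{u+1}B,$$

where the sum now includes $j=i$. Average over these $i$, which number at least $k_0$. On the left keep, from each remaining class $v$, the links with $q_j\ge\hat q_v$. There are at least $|S_v|/2\ge k_0$ of them, so the average is at least $\varphi T/4$. Hence $1/(2^uB)\le C\hat q_u/T$. Multiplying by $|S_u|$ and summing over $u$ shows that the remaining classes contribute at most $C$. ∎

**Proof of (b).** Condition on the own gains and the powers, which are independent of the cross coefficients. Let $q_{(1)}\ge\dots\ge q_{(m')}$ be the positive values of $q_i$. The case $m'\le1$ is trivial. For $2\le k\le m'$ put

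$$T_k=\sum_j\min(q_j,q_{(k)})\ge kq_{(k)},\qquad \mathcal A_k=\{i: q_i\max(F_{ii},1)\ge\gamma\varphi T_k/4\}.$$

Let $\mathcal A_{m'+1}$ contain all transmitting links. These sets increase with $k$. The links other than the $k$ strongest have $\sum q_i\le T_k$, so

$$\sum_{i\in\mathcal A_k}\frac1{\max(F_{ii},1)}\le k+\frac4{\gamma\varphi}.$$

This bound also holds for $k=m'+1$.

By (6), a link $i\notin\mathcal A_k$ can succeed only if $\sum_{j\ne i}\min(q_j,q_{(k)})\mathbb I(F_{ji}\ge1)\le\varphi T_k/4$. This sum has mean at least $\varphi T_k/2$ and terms at most $T_k/k$. The success probability is therefore at most $e^{-\varphi k/16}$. Summing over $\mathcal A_2$ and the sets $\mathcal A_{k+1}\setminus\mathcal A_k$ gives a convergent series. ∎

**Proof of (c).** Condition on the common randomness. Let $\xi_{ij}=\xi_{ji}$ collect all coefficients between the terminals of links $i$ and $j$. These variables are independent. The *view* of link $i$ consists of $(\xi_{ij})_{j\neq i}$ and of variables private to $i$.

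*Step 1: interference cannot be predicted from a view.* Let $Y_j\in[0,1]$ be a function of the view of $j$, with mean $\bar Y_j\le\eta$, and let $M=\sum_j\bar Y_j\ge4$. Put $W_i=\sum_{j\ne i}Y_j\mathbb I(F_{ji}\ge1)$. We claim that, apart from at most $8\varphi^{-2}\log n$ *exceptional* links $i$, every event $E_i$ determined by the view of $i$ satisfies

$$\Pr\big(E_i,\ W_i\le\varphi M/32\big)\le e^{-\varphi M/(32\eta)}+e^{-\varphi M/64}\Pr(E_i).\tag{7}$$

Ignore links with $\bar Y_j=0$. Tilting the distribution of the view of $j$ by $Y_j/\bar Y_j$ has relative entropy at most $\log(1/\bar Y_j)$. Let $v_{ji}$ be the total variation distance by which this tilt moves the distribution of $\xi_{ij}$. Relative entropy with respect to a product measure is superadditive, so Pinsker's inequality gives $\sum_i2v_{ji}^2\le\log(1/\bar Y_j)$. Consequently

$$\sum_i\ \sum_{j:\,v_{ji}>\varphi/2}\bar Y_j\ \le\ \frac2{\varphi^2}\sum_j\bar Y_j\log\frac1{\bar Y_j}\ \le\ \frac{2M\log n}{\varphi^2}.$$

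Declare $i$ exceptional if its inner sum exceeds $M/4$. For any other $i$ let

$$Z_i=\sum_{j\ne i}\min\big(\mathbb E[Y_j\mid\xi_{ij}],\bar Y_j\big)\,\mathbb I(F_{ji}\ge1).$$

The terms are independent, lie in $[0,\eta]$, and have means at least $\bar Y_j(\varphi-v_{ji})$. Thus $\mathbb EZ_i\ge(\varphi/2)(3M/4-1)\ge\varphi M/4$. It follows that $Z_i>\varphi M/8$ except with probability $e^{-\varphi M/(32\eta)}$.

Now condition on the view of $i$. The terms $X_j\in[0,1]$ of $W_i$ have conditional means that sum to at least $Z_i$. They are functions of independent variables, each of which enters at most two terms. For nonnegative functions $g_j$ with this structure, Finner's inequality [11] states that $\mathbb E\prod_jg_j\le\prod_j(\mathbb Eg_j^2)^{1/2}$. Take $g_j=e^{-X_j/2}$ and use $e^{-x}\le1-x/2$ on $[0,1]$. The conditional mean of $e^{-W_i/2}$ is then at most $e^{-Z_i/4}$, and Markov's inequality gives (7).

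*Step 2: only the strongest transmissions matter.* Let $E_i\subseteq\{q_i>0\}$ be events determined by the views, with $\Pr(E_i)\le\eta$, and let $t\ge4$. If $\sum_i\Pr(E_i)\le t$, set $E_i'=E_i$. Otherwise choose $\tau>0$ and events $E_i'\subseteq E_i$ with $\sum_i\Pr(E_i')=t$, such that $q_i\ge\tau$ on $E_i'$ and $q_i\le\tau$ on $E_i\setminus E_i'$. Ties are broken with private coins, so $E_i'$ is determined by the view of $i$.

Apply Step 1 to $Y_i=\mathbb I(E_i)\min(q_i/\tau,1)$, for which $M\ge t$. Suppose that $i$ succeeds on $E_i\setminus E_i'$ and that $W_i>\varphi M/32$. Then (6) gives $1/F_{ii}\le32Y_i/(\gamma\varphi M)$. For any $B\geq1$, successes of nonexceptional links on $E_i\setminus E_i'$ thus contribute to $V_B$ at most

$$\frac{32}{\gamma\varphi}+n\,e^{-\varphi t/(32\eta)}+e^{-\varphi t/64}\sum_i\Pr(E_i).\tag{8}$$

*Step 3.* Apply Step 2 with $E_i=\{q_i>0\}$, $\eta=1$ and $t=(64/\varphi)\log n$. Set aside the $O(\log^2n)$ links with $\Pr(E_i')>1/\log n$. Apply Step 2 again to the events $E_i'$ of the other links, with $\eta=1/\log n$ and $t=(64/\varphi)\log\log n$. Both times (8) is $O(1)$.

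The events left after the second application have total probability $O(\log\log n)$, so they contribute $O(1)$ to $V_{\log\log n}$. The links that are exceptional or set aside form a fixed cluster of size $O(\log^2n)$. By (a) they also contribute $O(1)$. ∎

To pass from $V_B$ to rates, suppose link $i$ succeeds with probability at least $c_i$. Take a *level* $\Lambda_i\ge a$ with $y_i:=e^{-\Lambda_i}\le c_i/2$, and let $\theta_i:=b(\Lambda_i)\ge1$. With probability at least $c_i-y_i\ge y_i$, the link succeeds while $F_{ii}\le\theta_i$. This requires $p_i\ge w_i/\theta_i$. Therefore

$$\frac{y_i}{\max(\theta_i,B)}\le\mathbb E\,\frac{\mathbb I(i\text{ succeeds})}{\max(F_{ii},B)},\qquad \frac{w_iy_i}{\theta_i}\le\bar p_i.\tag{9}$$

Unless stated otherwise, the levels of an operating point are given by $y_i=e^{-a}c_i$, and links with $c_i=0$ are discarded.

Write $K=K(n)$. For $k<K$, link $i$ is in *band* $k$ if $L_k\le\Lambda_i<L_{k+1}$. It is in band $K$ if $\Lambda_i\ge L_K$. The *load* of a set of links is $\sum y_i/\theta_i$.

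**Lemma 2** *There is a constant $C_1\ge1$ such that, at every point of $\mathcal C_{\rm glob}$, the links of any one band in any one cluster have load at most $C_1$.*

**Proof.** Let there be $m$ such links, in band $k$, with load $M$. If $k<K$, each has load at least $e^{-2L_{k+1}}$, so $m\le Me^{2L_{k+1}}$. If $k=K$, then $m\le n\le e^{L_K}$. In both cases $\log m\le\log(1+M)+4aB$, where $B=b(L_k)\le\theta_i$. By (9) and Lemma 1(a), $M\le C(1+4a+\log(1+M))$. This bounds $M$. ∎

## 4. LOCAL STOCHASTIC LEARNING ALGORITHM

The *scale* of link $i$ is $\sigma_i=\lfloor\log_2\ell_i\rfloor$. For each scale $\sigma$, tile the plane with squares of side $2^\sigma/4$. A *site* is the set of links of scale $\sigma$ whose transmitters lie in one square. Every site is a cluster.

The *color* of a site consists of its scale and the two coordinates of its square modulo 16. There are $\chi=O(\log(2\Delta))$ colors, and the sites of one color are indexed by $\mathbb Z^2$. If links $i$ and $j$ lie in sites $z$ and $z'$ of the same color, then

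$$|s_j-r_i|\ge\tfrac12(1+|z-z'|)2^{\sigma},\qquad w_j|s_j-r_i|^{-\alpha}\le4^\alpha\beta N(1+|z-z'|)^{-\alpha}.\tag{10}$$

Give each link a *rule* $g_i(F_{ii})\in\{0,1\}$, possibly privately randomized, that vanishes for $F_{ii}<1$. In each slot a common color is drawn uniformly. A link of that color with $g_i=1$ transmits with probability $\delta$, at power $2w_i/F_{ii}\le p_{\rm mask}$. This is threshold scheduling with channel inversion [3, 4].

**Lemma 3** *There is $\delta=\delta(\alpha,\beta)\in(0,1/2]$ with the following property. Suppose that $\sum\mathbb E[g_i/F_{ii}]\le2$ over each site and $\sum\mathbb Eg_i\le2$ over the links at each terminal. Then each transmission succeeds with probability at least $1/2$.*

**Proof.** Condition on a transmission of link $i$. Its received power is $2\beta N$, so it tolerates interference $N$. Some link sharing a terminal with $i$ transmits with probability at most $4\delta$. For any other link $j$ of the color, $F_{ji}$ is independent of $p_j$ and $F_{ii}$. By (10) and $\alpha>2$, these links cause mean interference at most $4^{\alpha+1}\beta\delta N\sum_{z}(1+|z|)^{-\alpha}$. Markov's inequality completes the proof for small $\delta$. ∎

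Let $\kappa=\delta/(2\chi)$. By Lemma 3, a point $(\mathbf c,\bar{\mathbf p})$ lies in $\mathcal C_{\rm own}$ whenever there are rules such that, for all links, sites and terminals $u$,

$$c_i\le\kappa\,\mathbb Eg_i,\qquad \bar p_i\ge4\kappa w_i\,\mathbb E\frac{g_i}{F_{ii}},\qquad \sum_{i\in\text{site}}\mathbb E\frac{g_i}{F_{ii}}\le1,\qquad \sum_{i\ni u}\mathbb Eg_i\le1.\tag{11}$$

**Proof of Theorem 1(i).** Take $(\mathbf c,\bar{\mathbf p})\in\mathcal C_{\rm glob}$. By Lemma 2, every site has load at most $M=C_1(K+1)$. Let $g_i=\mathbb I(F_{ii}\ge\theta_i)$ with probability $1/M$, and $g_i=0$ otherwise. Then $\mathbb Eg_i=y_i/M$ and $\mathbb E[g_i/F_{ii}]\le y_i/(M\theta_i)$, so the site constraints hold. The power constraints follow from (9). The terminal constraints follow from $\sum_{i\ni u}c_i\le1$. Hence (11) holds for the rates $\kappa e^{-a}\mathbf c/M$. ∎

If the links are disjoint and the point lies in $\mathcal C_{\rm own}$, then Lemma 1(b) and (9) allow $M=C$. In that case (11) describes $\mathcal C_{\rm own}$ within a factor $C\log(2\Delta)$ for every placement.

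Consider now the design problem of [1]. A vector $\mathbf x$ in a compact convex set $\mathcal X$ collects admission rates, routing variables, capacities $\mathbf c\ge\mathbf 0$ and mean powers $\bar{\mathbf p}$. The utility $f_0$ and the network layer constraints $\mathbf f_2$ are concave and continuous. Define

$$P(\rho):=\sup\big\{f_0(\mathbf x):\ \mathbf x\in\mathcal X,\ \mathbf f_2(\mathbf x)\ge\mathbf 0,\ (\rho\mathbf c,\bar{\mathbf p})\in\mathcal C_{\rm glob}\big\}.\tag{12}$$

The optimum with global CSI is $P(1)$. The *decoupled problem* is obtained by replacing the last constraint in (12) with (11).

We run the dual descent of [1] on the decoupled problem with step size $\epsilon$. Let $\lambda_i$, $\mu_i$, $\nu_{\rm site}$ and $\psi_u$ be the multipliers of the four constraints in (11). The physical layer part of the Lagrangian is maximized, link by link, by the rule

$$g_i^t(F)=\mathbb I\Big(F\ge1\ \text{ and }\ \kappa\lambda_i(t)-\psi_{s_i}(t)-\psi_{r_i}(t)>\frac{\nu_{{\rm site}(i)}(t)+4\kappa w_i\mu_i(t)}{F}\Big).\tag{13}$$

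The iterate $\mathbf x(t)$ maximizes the rest of the Lagrangian. Each multiplier is then decreased by $\epsilon$ times the slack of its constraint, evaluated at $\mathbf x(t)$ and $g_i^t(F_{ii}(t))$, and is projected on $[0,\infty)$.

These iterates satisfy (11) only on average over time, while Lemma 3 needs a bound in each slot. For its actual transmission in slot $t$, each link therefore draws its own uniform index $u\in\{1,\dots,t\}$ and applies the stored rule $g_i^u$ to $F_{ii}(t)$. The network layer uses the running average $\bar{\mathbf x}(t)$ of $\mathbf x(1),\dots,\mathbf x(t)$. Let $\tilde{\mathbf x}(T)$ be the average of $\bar{\mathbf x}(1),\dots,\bar{\mathbf x}(T)$.

**Theorem 3** *Assume that links are in range, that* (3) *holds, and that the decoupled problem is strictly feasible. Let $\hat S$ bound the norm of its stochastic subgradients. Then, with probability 1:*

(i) **Feasibility.** *Up to terms that vanish as $T\to\infty$, we have $\mathbf f_2(\tilde{\mathbf x}(T))\ge\mathbf 0$, the empirical success rates are at least the capacities in $\tilde{\mathbf x}(T)$, and the empirical powers are at most the powers in $\tilde{\mathbf x}(T)$.*

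(ii) **Utility.** *With $\rho=CK(n)\log(2\Delta)$,*

$$\liminf_{T\to\infty}f_0(\tilde{\mathbf x}(T))\ge P(\rho)-\epsilon\hat S^2/2 .$$

*For disjoint links, the same holds with $\rho=C\log(2\Delta)$ if $\mathcal C_{\rm own}$ replaces $\mathcal C_{\rm glob}$ in* (12).

**Proof.** Theorem 1 of [1], proved in [2], applies to strictly feasible problems of this form with i.i.d. states and bounded subgradients. It gives two almost sure conclusions. The time averaged slacks have nonnegative lower limits, and $\liminf f_0(\bar{\mathbf x}(t))$ is at least the optimal value minus $\epsilon\hat S^2/2$. By the proof of Theorem 1(i) and the observation after it, that optimal value is at least $P(\rho)$ in both cases.

Given the past, the rules used in slot $t$ are independent across links. Their expectations in (11) are $t^{-1}\sum_{u\le t}\mathbb E_F\,g_i^u(F)$ and $t^{-1}\sum_{u\le t}\mathbb E_F[g_i^u(F)/F]$. By the strong law for bounded martingale differences, these differ by $o(1)$ from the empirical averages in the dual updates.

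Lemma 3 thus applies for all large $t$. The conditional success probability of each link is at least its capacity in $\bar{\mathbf x}(t)$ minus $o(1)$. Its conditional mean power is at most its power in $\bar{\mathbf x}(t)$ plus $o(1)$. A second use of the strong law, together with concavity of $f_0$ and $\mathbf f_2$, gives (i) and (ii). ∎

**Remark 1** The algorithm of [1] attains $P(1)$, up to its step size error, using all gains and a nonconvex maximization in each slot. The rule (13) uses one gain and one comparison. Beyond the exchanges between neighbors that the network layer already requires, each site aggregates one number after each slot. The links need their positions but not the distribution of $F$. For regular fading and bounded $\Delta$, Theorem 1(ii) shows that no own gain algorithm can guarantee a fraction of $\mathcal C_{\rm glob}$ of larger order.

## 5. ANNOUNCEMENTS AND THE LOWER BOUND

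Lemma 1(b) gives one budget to a whole site, while Lemma 2 gives one to each band. We now show that all the band budgets can be used at once. A link in a high band transmits so rarely that it can also wait for weak channels to and from the active links of lower bands. Selecting users for weak cross gains is the idea of opportunistic interference alignment [12], and yielding to links of higher priority is used in [13].

Let $\zeta:=2/(\alpha-2)$. From here on, $\delta$ is a sufficiently small constant chosen anew in each proof.

**Lemma 4** *Let the fading be regular and the links disjoint. Let levels $\Lambda_i\ge a$ be given such that each band has load at most $C_1$ in each site. Then a policy with $K$ announcement rounds achieves rates $y_i/(C\chi)$ with mean powers at most $w_iy_i/\theta_i$.*

**Proof.** Draw a color and a residue modulo 3 uniformly, and condition on them. Only links of that color whose band has that residue take part. Bands decide in increasing order, one per round. Two links in sites $z,z'$ whose bands differ by $d\ge3$ are *neighbors* if $|z-z'|\le d^\zeta$.

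Consider link $i$ in band $k$, and set $L_{-1}=0$. The link *passes* if $F_{ij}\le d^{-2}$ and $F_{ji}\le d^{-2}$ for every announced neighbor $j$, where $d$ is the difference of their bands. Let $\pi_i$ be the probability of passing given the announcements. If $\pi_i<e^{-L_{k-1}}$, the link stays silent. Otherwise it announces itself, and transmits at power $2w_i/\theta_i'$, when all of the following hold:

- It passes.
- $F_{ii}\ge\theta_i':=b(\Lambda_i-L_{k-1})$.
- A private coin of probability $\delta e^{-L_{k-1}}/\pi_i$ comes up heads.

No other link examines the coefficients that $i$ examines. Given the earlier rounds, the links of a band therefore decide independently. Link $i$ transmits with conditional probability $\delta y_i$ if $\pi_i\ge e^{-L_{k-1}}$, and 0 otherwise. In particular, two links $i,j$ both transmit with probability at most $\delta^2y_iy_j$. We have $\theta_i'\ge1$, and $\theta_i'\ge\theta_i/a_1$ by (5). The mask is thus respected, and the mean power is at most $2a_1\delta w_iy_i/\theta_i$.

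*The link is rarely silenced.* If $k\le2$, then $\pi_i=1$. Otherwise, the expected number of announced links of band $k-d$ in one site is at most

$$\delta C_1b(L_{k-d+1})\le\delta C_1L_{k-d+2}\le\delta C_12^{3-d}L_{k-1}.$$

By (3), each such neighbor adds at most $2ad^2$ to $\log(1/\pi_i)$. Hence

$$\mathbb E\log(1/\pi_i)\le\sum_{d\ge3}2ad^2(2d^\zeta+1)^2\,\delta C_12^{3-d}L_{k-1}\le C\delta L_{k-1}.$$

By Markov's inequality, link $i$ transmits with probability at least $(1-C\delta)\delta y_i$.

*The interference is small.* If two neighbors both transmit, their cross coefficients are at most $d^{-2}$. The cross coefficients of any other pair are independent of all decisions. Let $I_i$ be the interference at $r_i$. By (10) and the load bound,

$$\mathbb E\big[I_i\,\mathbb I(i\text{ transmits})\big]\le C\delta^2y_iN\Big[1+\sum_{d\ge3}\Big(d^{-2}+\sum_{|z|>d^\zeta}|z|^{-\alpha}\Big)\Big]\le C\delta^2y_iN,$$

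since the innermost sum is $O(d^{-2})$. A transmission succeeds if $I_i\le N$. For small $\delta$ the success probability is therefore at least $\delta y_i/2$. Removing the conditioning costs a factor $3\chi$. ∎

Theorem 1(iii) follows from Lemma 2, Lemma 4 and (9).

**Proof of Theorem 1(ii).** Prices are at least 1, so we may assume that $K$ is large. Place $n$ disjoint parallel links of unit length in one site. For each $k\le K-3$, give level $L_k$ to $n_k=\lfloor e^{L_k}b(L_k)\rfloor$ of them, and leave the other links idle. There are enough links because $n_k\le e^{2L_k}\le e^{L_{k+1}}$, so that $\sum_kn_k\le2e^{L_{K-2}}\le e^{L_{K-1}}<n$.

Each of these bands has load between $1/2$ and 1. By Lemma 4, a global policy achieves rates $y_i/C$. Suppose a local policy achieves rates $y_i/R$. It suffices to bound $R$ from below, and we may assume that $1\le R\le K$.

For $K/2\le k\le K-3$ we have $L_{k-1}\ge2^{k-1}\ge\log(2R)$. Apply (9) to the local policy with level $L_k+\log(2R)$. By (5), the corresponding threshold is at most $a_1b(L_k)$. If $B\le a\,b(L_k)$, the links of band $k$ thus contribute to $V_B$ at least

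$$\frac{n_ke^{-L_k}}{2R\,aa_1b(L_k)}\ge\frac1{4aa_1R}.$$

For an own gain policy take $B=1$. At least $K/2-3$ bands contribute, and Lemma 1(b) gives $R\ge K/C$.

For an incident policy take $B=\log\log n$. Every $k\ge K(\log n)$ has $B\le L_k\le a\,b(L_k)$. At least $(K-K(\log n))/2-3$ bands contribute. Lemma 1(c) and $R\ge1$ give the second bound. ∎

## 6. LINKS OF DIFFERENT LENGTHS

We now prove Theorem 2. The guard zones below follow [10], and the power assignment follows [9]. The added difficulty is that a short link does not know which long links will transmit. It must keep away from all that might, and opportunistic transmission needs many such links. We deal with this by grouping links whose ends have nearby ranks in every coordinate.

**Proof of Theorem 2.** For Rayleigh fading, $a=1$, $b(L)=L$ and $L_k=2^k$. Take the levels of the global operating point. Let $D=\lfloor\log_2\Delta\rfloor+2$. Call link $i$ *rare* if $\Lambda_i\ge10\log D$, and *frequent* otherwise. For a number $R\ge1$ chosen below, give weight $\omega_i=y_i/(R\Lambda_i)$ to rare links and $\omega_i=y_i/R$ to frequent links.

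By Lemma 2, the rare links of a cluster weigh at most $CK/R$. Its frequent links in band $k<K$ weigh at most $C_12^{k+1}/R$, and occur only if $2^k<10\log D$. Those in band $K$ weigh at most $10C_1(\log D)/R$. Every cluster thus weighs at most $C(K+\log D)/R$.

*Step 1: guard zones.* For $d\ge0$ let $Q_d(i)$ be the closed axis parallel square with center $s_i$ and half side $8(d+1)^\zeta2^{\sigma_i}$. Let $\mathcal N(i)$ contain, for each $d$, the links of scale $\sigma_i+d$ with an end in $Q_d(i)$. In particular, it contains the site of $i$.

Put $d_0=0$ and $d_{u+1}=d_u+\lceil2^{d_u/\zeta}\rceil$. Then $d_{u+1}^\zeta=O(2^{d_u})$. For a suitable $A(\alpha)$, the links of $\mathcal N(i)$ with $d_u\le d<d_{u+1}$ are therefore covered by two clusters. The sequence $d_u$ passes $D$ after $O(\log^*\Delta)$ steps. We can thus choose $R=O(\log^*\Delta\,(K+\log D))$ so that every $\mathcal N(i)$ weighs at most 1.

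*Step 2: groups.* In each site, sort the rare links four times, once by each coordinate of each end. A rare link weighs at most $1/D$. Each list can therefore be cut into at most $D+1$ consecutive *strips* of weight at most $2/D$. The rare links that share all four strips form a *group* $G$, and we set $Z_G=D^{-5}+\sum_{i\in G}\omega_i$. Each frequent link $i$ is a group by itself, with $Z_G=\omega_i$. We claim that

$$\sum_{G:\,G\cap\mathcal N(i)\ne\emptyset}Z_G\le C\qquad\text{for every }i.\tag{14}$$

The groups contained in $\mathcal N(i)$ weigh at most 1. For each $d$, only $O(1)$ sites of scale $\sigma_i+d$ meet $\mathcal N(i)$, because $(d+1)^\zeta2^{-d}$ is bounded. In such a site, a group that meets $\mathcal N(i)$ without being contained in it lies in a strip that straddles a side of $Q_d(i)$. There are at most 8 such strips, of total weight at most $16/D$. The terms $D^{-5}$ add at most $(D+1)^4D^{-5}\le6/D$ per site. Summing over at most $D$ scales proves (14).

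Using common randomness, draw each group independently with probability $\delta Z_G$. Link $i$ is a *candidate* if its group $G$ is drawn and no other drawn group meets $\mathcal N(i)$. By (14), this has probability at least $\delta Z_G/2$ for small $\delta$.

A candidate transmits if $F_{ii}\ge\theta_i'$ and a private coin of probability $\delta$ comes up heads. For a frequent link, $\theta_i'=1$. For a rare link, $\theta_i'$ is defined by $e^{-\theta_i'}=y_i/(RZ_G)$. This number is at most $y_iD^5\le\sqrt{y_i}$, so $\theta_i'\ge\Lambda_i/2\ge1$. In both cases link $i$ transmits with probability at least $\delta^2y_i/(6R)$. The numbers $m_i:=\delta e^{-\theta_i'}/\theta_i'$ sum to at most $2\delta$ over each group.

*Step 3: separation.* Fix the candidates, and let all sums range over them. Each site has candidates from at most one group. Suppose $i$ and $j$ are candidates in different groups and $\sigma_j=\sigma_i+d$ with $d\ge0$. Then each end of $j$ is at distance at least $6(d+1)^\zeta2^{\sigma_i}$ from each end of $i$. It follows that every candidate $i$ satisfies

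$$\sum_{\sigma_j\le\sigma_i}\frac{m_j\ell_j^\alpha}{|s_j-r_i|^\alpha}\le C\delta,\qquad \sum_{\sigma_j<\sigma_i}\frac{m_j\ell_j^\alpha}{|s_i-r_j|^\alpha}\le C\delta,\qquad \sum_{\sigma_j>\sigma_i}\frac{m_j\ell_i^\alpha}{|s_j-r_i|^\alpha}\le C\delta.\tag{15}$$

Indeed, the group of $i$ contributes $O(\delta)$ to the first sum, by (10). In the first two sums, adding over the grid of scale $\sigma_i-d$ bounds the other groups of that scale by $O(\delta(d+1)^{\zeta(2-\alpha)})=O(\delta(d+1)^{-2})$. In the third sum, the $O(1)$ sites of scale $\sigma_i+d$ with a transmitter within distance $2^{\sigma_i+d}$ of $r_i$ contribute $O(\delta(d+1)^{-\zeta\alpha})$. The other sites of that scale contribute $O(\delta2^{-d\alpha})$. All these bounds are summable in $d$.

*Step 4: powers.* Going from the largest scale down, define

$$J_i=\sum_{\sigma_j>\sigma_i}\frac{P_j}{|s_j-r_i|^\alpha},\qquad H_i=\max(2N,8J_i),\qquad P_i=\beta m_i\ell_i^\alpha H_i .$$

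Candidate $i$ transmits at power $\beta\ell_i^\alpha H_i/\theta_i'$. Its mean power is then $P_i$, and its received power is at least $\beta H_i$.

The mask is respected. Indeed, if $\beta\ell_j^\alpha H_j\le p_{\rm mask}$ at all larger scales, the third bound in (15) gives $8\beta\ell_i^\alpha J_i\le C\delta p_{\rm mask}\le p_{\rm mask}$. Also $2\beta N\ell_i^\alpha\le p_{\rm mask}$, because the link is in range.

It remains to bound $X_i:=\sum_{\sigma_j\le\sigma_i}P_j|s_j-r_i|^{-\alpha}$. For $\sigma_j\le\sigma_i$ we have $\ell_j\le4|s_j-r_i|$. Every candidate $l$ of scale larger than $\sigma_j$ thus satisfies $|s_l-r_i|\le6\max(|s_l-r_j|,|s_j-r_i|)$, and so

$$\frac1{|s_l-r_j|^\alpha|s_j-r_i|^\alpha}\le\frac{6^\alpha}{|s_l-r_i|^\alpha}\Big(\frac1{|s_l-r_j|^\alpha}+\frac1{|s_j-r_i|^\alpha}\Big).$$

Substitute $H_j\le2N+8J_j$ into $X_i$ and apply this inequality. For fixed $l$, sum over $j$ using the second bound in (15) at $l$ and the first at $i$. The result is

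$$X_i\le C\delta\,(N+X_i+J_i).$$

For small $\delta$ this gives $X_i\le H_i/8$.

Cross coefficients are independent of all decisions. Given that $i$ transmits, its mean interference is therefore at most $X_i+J_i\le H_i/4$. With probability at least $1/2$, noise plus interference is at most $H_i$ and the link succeeds. Its rate is at least $\delta^2y_i/(12R)$. Since $y_i=c_i/e$ and $K=O(\log\log n)$, the theorem follows. ∎

## 7. CONCLUSIONS

We considered planar networks with threshold rates, links in range, and independent fading with at least exponential tails. For comparable link lengths, global CSI and centralized power allocation enlarge the ergodic capacity region by at most a factor $O(K(n))$. For regular fading this order is exact, and for Rayleigh fading it is $\log\log n$. A stochastic dual algorithm with one comparison per link attains the bound. For disjoint links and regular fading, $K(n)$ rounds of announcements recover a constant fraction of the region.

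The results have several limits. The constants were not optimized and are large. The exact dependence on $\Delta$ is not determined, although Theorem 2 leaves only a factor $\log^*\Delta$ in its setting when $\Delta$ is polynomial in $n$. The announcement protocol uses the fading distribution, and we have not shown that it needs as many as $K(n)$ rounds. Unbounded rate functions and fading that is correlated across links are not covered.
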